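# A Short Proof of the Stochastic Regret Bound for Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Farina, Kroer, and Sandholm (2020) showed that replacing gradients with bounded unbiased estimates costs a regret minimizer at most $O(\sqrt{T\log(1/p)})$ extra regret against a fixed comparator, with probability $1-p$. Their proof invokes the Azuma-Hoeffding inequality. We prove the same statement, with the same constant, from first principles. The argument consists of a product with mean one, an inequality checked by cross-multiplying, and the integral of a linear function. We also revisit the saddle-point gap bound that they derive from this result. A counterexample shows that it needs a term depending on the size of the game, and we prove it with such a term.

## 1 Introduction

Large zero-sum extensive-form games (EFGs) are commonly solved by running two regret minimizers against each other, as in counterfactual regret minimization (CFR) (Zinkevich et al., 2007). An exact gradient costs a pass over the whole game tree. When that is too expensive, gradients are estimated by sampling. The best-known method of this kind is *Monte-Carlo CFR* (MCCFR), whose original guarantee scales as $\sqrt{1/p}$ in the failure probability $p$ (Lanctot et al., 2009).

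Farina, Kroer, and Sandholm (2020), henceforth FKS, separated the analysis of the sampling from that of the regret minimizer. Their main result (their Proposition 1) compares the true regret with the regret measured on the estimates. It covers every deterministic regret minimizer and every bounded unbiased estimator, and it scales as $\sqrt{\log(1/p)}$.

The work in their proof is done by the Azuma-Hoeffding inequality (Hoeffding, 1963; Azuma, 1967), so a self-contained proof should be compared with proofs of that inequality. The standard one bounds exponential moments through Hoeffding's lemma. Kuszmaul (2025) gives a combinatorial proof, but it loses a constant factor in the exponent. A third approach, going back to Ville (1939), shows that an event is unlikely by exhibiting a gambler who gets rich whenever it occurs (see also Vovk, 2007). The work closest to ours is that of Orabona and Pál (2016) and Orabona and Jun (2021, Proposition 1). They use Jensen's inequality to bound the log-wealth of a constant-fraction bettor from below by a relative entropy. Pinsker's inequality then gives the quadratic exponent.

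In this paper we use the same bettor, but estimate the *derivative* of the log-wealth with respect to the betting fraction. The derivative is a sum of rational functions, and one cross-multiplication puts them over a common denominator. The required wealth bound then takes a single line, with no auxiliary lemma. The betting principle and the wealth bound are known; our contribution is this shorter derivation.

We then turn to equilibrium finding. FKS pass from fixed comparators to best responses, which depend on the samples. This step is known to need care (Nemirovski et al., 2009; Neu and Okolo, 2024), and Fiegel et al. (2023, Theorem 2.2) prove a bound covering all comparators for an importance-sampling estimator. We show that the gap bound in Proposition 2 of FKS is false as stated, and we repair it with a standard union bound. Their main result is unaffected.

## 2 Preliminaries

### 2.1 Regret Minimization

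Let $\mathcal Z\subseteq\mathbb R^n$ be convex and compact. In each round $t$, a *regret minimizer* picks $z^t\in\mathcal Z$ and then receives a gradient $\ell^t\in\mathbb R^n$. Its *regret* after $T$ rounds against a comparator $u\in\mathcal Z$ is

$$R^T(u):=\sum_{t=1}^T(\ell^t)^\top(z^t-u).$$

### 2.2 Equilibrium Finding in Zero-Sum Games

This subsection is not needed for the main proof. Consider a finite two-player zero-sum EFG with perfect recall. Let $\mathcal X$ and $\mathcal Y$ be the players' sets of sequence-form strategies (von Stengel, 1996). The set of Player $i$ is the convex hull of that player's pure strategies, which are $0/1$ vectors indexed by a set $\Sigma_i$ of sequences.

Player 2's expected payoff is a bilinear form $x^\top Ay$. The *payoff range* $\Delta>0$ is twice the largest absolute payoff at a leaf. The distance of $(x,y)$ from Nash equilibrium is measured by the *saddle-point gap*

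$$\xi(x,y):=\max_{\hat y\in\mathcal Y}x^\top A\hat y-\min_{\hat x\in\mathcal X}\hat x^\top Ay.$$

In self-play, the two players choose $x^t$ and $y^t$, and their gradients are $\ell_1^t:=Ay^t$ and $\ell_2^t:=-A^\top x^t$. Write $\bar x,\bar y$ for the average strategies over $T$ rounds. When the two regrets are added, the terms $(x^t)^\top Ay^t$ cancel, leaving

$$\bar x^\top A\hat y-\hat x^\top A\bar y=\frac{R_1^T(\hat x)+R_2^T(\hat y)}{T}.\tag{1}$$

## 3 Regret Minimization with Sampled Gradients

We first prove the general bound and then apply it to self-play.

### 3.1 The Regret Guarantee

A deterministic regret minimizer is shown a random estimate $\tilde\ell^t$ in place of $\ell^t$. Let $\mathbb E_t$ denote expectation conditional on the history before the estimate of round $t$ is drawn. This history includes the earlier estimates, so it determines $z^t$. The estimates are *unbiased*, meaning that $\mathbb E_t[\tilde\ell^t]=\ell^t$. The regret measured on them is

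$$\tilde R^T(u):=\sum_{t=1}^T(\tilde\ell^t)^\top(z^t-u).$$

**Proposition 1** (FKS, Proposition 1). *Suppose that $M,\tilde M>0$ satisfy $|(\ell^t)^\top(z-z')|\le M$ and $|(\tilde\ell^t)^\top(z-z')|\le\tilde M$ whenever $t\le T$ and $z,z'\in\mathcal Z$. Then each $u\in\mathcal Z$ and $p\in(0,1)$ satisfy*

$$\mathbb P\left[R^T(u)\le\tilde R^T(u)+(M+\tilde M)\sqrt{2T\log\frac1p}\,\right]\ge1-p.$$

*Proof.* Put

$$g_t:=\frac{(\ell^t-\tilde\ell^t)^\top(z^t-u)}{M+\tilde M},\qquad\varepsilon:=\sqrt{\frac2T\log\frac1p}.$$

Then $|g_t|\le1$ and $\mathbb E_t[g_t]=0$, and the regret bound fails exactly on the event $B:=\{\sum_tg_t>T\varepsilon\}$. We may assume $\varepsilon<1$, since otherwise $B$ is empty.

The product $W:=\prod_{t=1}^T(1+\varepsilon g_t)$ is positive. Each factor has mean one given the past, so $\mathbb E[W]=1$.

For $0\le\lambda<1$ we have

$$\frac{g_t}{1+\lambda g_t}\ \ge\ \frac{g_t-\lambda}{1-\lambda^2},\tag{2}$$

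because cross-multiplying leaves $\lambda\ge\lambda g_t^2$. Hence, on $B$,

$$\log W=\int_0^\varepsilon\sum_{t=1}^T\frac{g_t}{1+\lambda g_t}\,d\lambda\ \ge\int_0^\varepsilon\frac{T(\varepsilon-\lambda)}{1-\lambda^2}\,d\lambda\ \ge\int_0^\varepsilon T(\varepsilon-\lambda)\,d\lambda=\frac{T\varepsilon^2}{2}=\log\frac1p.\tag{3}$$

Therefore $1=\mathbb E[W]\ge\mathbb P[B]/p$. $\square$

**Remark (comparison with earlier proofs).** The exponential-moment proof, the coin-betting proof, and ours each use a positive random variable that has a small mean and is large on $B$. They differ in what is needed to check those two properties.

| Proof | Random variable | Small mean | Large on $B$ |
|---|---|---|---|
| Azuma-Hoeffding, as invoked by FKS | $\exp(\varepsilon\sum_tg_t)$ | Hoeffding's lemma, applied conditionally | immediate |
| Coin betting | $W$ | immediate | Jensen's inequality, then Pinsker's inequality |
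| This paper | $W$ | immediate | (2), summed and integrated |

Hoeffding's lemma needs its own proof. One either combines convexity with a series comparison giving $\cosh\lambda\le e^{\lambda^2/2}$, or differentiates the log-moment-generating function twice and applies Taylor's theorem. Pinsker's inequality also needs its own proof.

Line (3) does the work of both Jensen and Pinsker without introducing relative entropy. Its second inequality, which drops a denominator, is all that remains of the usual calculus proof of Pinsker's inequality.

The order of the steps matters. The per-round estimate $\log(1+\varepsilon g)\ge\varepsilon g-\varepsilon^2/2$ is false at $g=-1$. In (3) we sum over rounds first, and drop the denominator only when the numerator is known to be nonnegative. The terms share a denominator because one bound $M+\tilde M$ holds in every round.

**Remark (the constant).** Take $\mathcal Z=[0,1]$, $z^t=0$, $u=1$, $\ell^t=0$ and $\tilde M=1$, and let $M\to0$. Proposition 1 then becomes the Azuma-Hoeffding inequality for an arbitrary martingale difference sequence $\tilde\ell^t\in[-1,1]$, with its usual constant. So an argument that loses a factor in the exponent does not prove the proposition at full strength.

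### 3.2 Consequences for Equilibrium Finding

Now let both players receive unbiased estimates $\tilde\ell_i^t$ in self-play. Suppose that Player $i$'s estimates satisfy the hypothesis of Proposition 1 with constant $\tilde M_i$. Since $x^\top Ay$ is an average of leaf payoffs, the true gradients satisfy it with $M=\Delta$. Write

$$C:=2\Delta+\tilde M_1+\tilde M_2.$$

Apply Proposition 1 to each player and substitute into (1). For each *fixed* pair $(\hat x,\hat y)$, with probability at least $1-2p$,

$$\bar x^\top A\hat y-\hat x^\top A\bar y\le\frac{\tilde R_1^T(\hat x)+\tilde R_2^T(\hat y)}T+C\sqrt{\frac2T\log\frac1p}.\tag{4}$$

This is inequality (5) of FKS.

To bound the gap, we need one event on which all comparators are controlled. Let $N$ be the larger of the two players' numbers of pure strategies, so that $\log N\le\max\{|\Sigma_1|,|\Sigma_2|\}$. Apply Proposition 1 to every pure strategy of each player, with $p/N$ in place of $p$. With probability at least $1-2p$, all of these bounds hold together.

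Since $R_i^T-\tilde R_i^T$ is affine in the comparator, on that event the bounds extend to all of $\mathcal X$ and $\mathcal Y$. Evaluating (1) at best responses gives the following.

**Proposition 2.** *Let $\hat x$ and $\hat y$ be best responses to $\bar y$ and $\bar x$, respectively. Outside an event of probability at most $2p$,*

$$\xi(\bar x,\bar y)\le\frac{\tilde R_1^T(\hat x)+\tilde R_2^T(\hat y)}T+C\sqrt{\frac2T\log\frac Np}.$$

**Remark (MCCFR).** With external sampling, the estimate is the gradient against sampled pure strategies of the opponent and of chance, so $\tilde M_i=\Delta$ is valid. With outcome sampling from a fixed positive strategy $w$, the estimate has at most one nonzero entry, of magnitude at most $\Delta/\min_\sigma w[\sigma]$. That number is a valid $\tilde M_i$, because strategies have entries in $[0,1]$.

In both cases, a regret minimizer with $O(\sqrt T)$ regret on bounded gradients, such as CFR, reaches a gap of $O\big(\sqrt{(1+\log(1/p))/T}\big)$, with game-dependent constants. This is the dependence on $T$ and $p$ announced by FKS.

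Proposition 2 of FKS asserts the gap bound with $\log(1/p)$ where we have $\log(N/p)$. That version fails for general regret minimizers, however the comparators on its right-hand side are chosen.

**Proposition 3.** *Let $p\in(0,1/2)$, and let $T>8192\log(1/p)$ be even. There are a game, unbiased estimators with $\tilde M_1=\tilde M_2=\Delta$, and deterministic regret minimizers such that, on every run,*

$$\xi(\bar x,\bar y)>\max_{\hat x\in\mathcal X,\ \hat y\in\mathcal Y}\frac{\tilde R_1^T(\hat x)+\tilde R_2^T(\hat y)}T+C\sqrt{\frac2T\log\frac1p}.$$

The proof is in Appendix A. The early samples make one strategy of Player 1 look much worse than it is, and Player 2 then plays so as to reward that strategy.

## 4 Conclusion

We gave a self-contained proof of the main regret bound of FKS, under their hypotheses and with their constant. Its only probabilistic ingredient is a positive product with mean one, and the rest is the calculation in (2) and (3). Their fixed-comparator bound for self-play follows unchanged. Their gap bound needs a dependence on the size of the game, and it holds once $\log(1/p)$ is replaced by $\log(N/p)$.

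We have not treated the variance-dependent variant that FKS mention in their conclusion. Inequality (2) discards a term proportional to $1-g_t^2$, and it would be interesting to know whether keeping that term leads to an equally short proof.

## A Proof of Proposition 3

**The game.** Write $T=2k$ and $m=4k$. Chance draws $j$ uniformly from $\{1,\dots,m\}$. Without seeing $j$ or each other's move, Players 1 and 2 choose subsets $S$ and $S'$ of $\{1,\dots,m\}$. Player 1 then pays Player 2

$$u_2(j,S,S'):=\mathbf 1[j\in S]-\mathbf 1[S=S'\ne\emptyset]+\frac jm.$$

The largest absolute payoff is $2$, so $\Delta=4$. Each player moves once, so strategies are distributions over subsets.

**The estimators.** We use chance sampling. In round $t$, draw a fresh uniform $j_t$ and set

$$\tilde\ell_1^t[S]:=\sum_{S'}y^t[S']\,u_2(j_t,S,S'),\qquad\tilde\ell_2^t[S']:=-\sum_Sx^t[S]\,u_2(j_t,S,S').$$

These estimates are unbiased, and $\tilde M_1=\tilde M_2=\Delta$ is valid. Thus $C=16$.

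**The regret minimizers.** Player 1 chooses $\emptyset$ in all $T$ rounds. Every entry of $\tilde\ell_2^t$ then equals $-j_t/m$, so Player 2 can read $j_t$ from its own estimate. Player 2 chooses $\emptyset$ in the first $k$ rounds and $H:=\{j_1,\dots,j_k\}$ in the next $k$ rounds. After round $T$, both switch to any deterministic algorithm with sublinear regret. Both are therefore deterministic, with asymptotically sublinear regret.

**The estimated regrets.** Each $\tilde\ell_2^t$ has equal entries, so $\tilde R_2^T$ is identically zero. For Player 1 and any subset $S$,

$$\tilde R_1^T(S)=k\cdot\mathbf 1[S=H]-\big|\{t\le T:j_t\in S\}\big|\le0,$$

because $j_1,\dots,j_k\in H$. The same bound holds for mixtures of subsets. The right-hand side in Proposition 3 is therefore at most

$$16\sqrt{\frac2T\log\frac1p}<\frac14.$$

**The gap.** The average $\bar x$ is the pure strategy $\emptyset$, and $\bar y$ puts probability $1/2$ on each of $\emptyset$ and $H$. Let $c:=(m+1)/(2m)$ be the mean of $j/m$. Against $\bar x$, every strategy of Player 2 earns $c$. Against $\bar y$, choosing $H$ costs Player 1

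$$c+\frac{|H|}m-\frac12\le c-\frac14.$$

Hence $\xi(\bar x,\bar y)\ge1/4$ on every run. $\square$
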